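# Distances are Enough: The Rigidity of Knowledge-Matrix Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the distances between knowledge matrices determine. The knowledge matrix $\mathrm M(x)\in\mathbb R^{C\times(d+1)}$ of a ReLU network returns the logits through its row sums, but an isometry of matrix space does not respect row sums. We show that the logits can be recovered all the same. First, we classify all pairs of ReLU networks, of any architectures, with the same knowledge-matrix distances. Under a connectivity condition on the walls, the two functions differ by a rigid motion of the logits. Second, for generic fully connected networks satisfying two nondegeneracy conditions, the inputs need not be known: the abstract pseudometric space determines the logits and, when the Jacobian has rank at least two everywhere, the inputs up to permuting and rescaling coordinates. Third, the rigidity is stable. For a wide random network of fixed depth on Gaussian inputs, Procrustes alignment of its matrices with those of any other network improves on a rotation of the logits by a factor of order at most $\sqrt{C+\log d}$, and this order is attained.

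## 1 Introduction

Representations are usually compared through their geometry. Linear CKA and the Procrustes distance see only the distances between represented inputs, and the Gromov–Wasserstein distance also forgets which input is which. For hidden activations, geometry and function are separate matters. Rescaling neurons changes the geometry and keeps the function, while replacing the output layer does the opposite.

Armenta (2026) studies a representation free of the first defect. If the network function $\Psi:\mathbb R^d\to\mathbb R^C$ equals $x'\mapsto Jx'+c$ near $x$, its *knowledge matrix* and the associated distance are

$$
\mathrm M(x)=[\,J\,\mathrm{diag}(x)\mid c\,],\qquad d_M(x,y)=\|\mathrm M(x)-\mathrm M(y)\|_F .
$$

The function determines the matrix, and the matrix returns the function through $\mathrm M(x)\mathbf 1=\Psi(x)$. Armenta therefore compares networks entry by entry, and sets rotation-invariant measures aside on the ground that they would weaken the comparison (his Section 8).

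We ask how much they weaken it. **Does the geometry of the knowledge matrices determine the network function?**

There are reasons to expect a negative answer. The logits occupy only $C$ of the $C(d+1)$ dimensions of matrix space, and no metric property of that space singles them out. Inside one linear region, $d_M$ sees only the lengths of the columns of $J$, so for linear maps the answer is no. It is the walls between regions that change the answer. Our contributions are the following.

1. Theorem 3.1 describes all networks with a given distance function, with no genericity assumption. Corollary 3.2 gives an architecture-free condition under which they are the rigid motions of one function.
2. Theorem 4.1 removes the labels on the inputs. It treats arbitrary distance-preserving bijections between input spaces, assuming neither continuity nor equal dimensions.
3. Theorem 5.1 makes the rigidity quantitative, uniformly over all competing networks, and finds the sharp order of the constant for wide random networks.

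Section 2 reviews earlier work. Sections 3–5 state the results, and Sections 6–7 give the limitations and the conclusion. All proofs are in Appendix A.

## 2 Previous Work

The knowledge matrix comes from the quiver representations of Armenta and Jodoin (2021) and was named by Leblanc et al. (2024). Armenta (2026) proves that for ReLU networks it depends only on the germ of the function (Theorem 3.4). He identifies it with gradient×input plus the aggregated bias term of Srinivas and Fleuret (2019), shows that logit distances are at most $\sqrt{d+1}\,d_M$ (Theorem 4.1), and describes its rank-one jumps across walls (Theorem 4.4). We take the object and the jumps from this line of work. Its completeness results use the entries of the matrix, whereas ours use only distances.

The similarity measures above are those of Kornblith et al. (2019), Williams et al. (2021) and Mémoli (2011). Harvey et al. (2024) relate such measures to what can be decoded from a representation, which leaves open which decoder the network uses. Braun et al. (2026) and Theiss et al. (2026) study how hidden geometry dissociates from function. Our results go in the other direction.

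Identifiability results recover weights from the function (Phuong and Lampert, 2020; Rolnick and Kording, 2020; Grillo and Montúfar, 2026) or from gradients (Milli et al., 2019). In our problem neither the function nor the gradients are given, and in Section 4 the inputs are not given either.

Several ideas in the proofs are borrowed. The rank-one jump is Hadamard's compatibility condition, a standard source of rigidity in elasticity (Ball and James, 1987). Theorem 5.1 is modelled on Korn's inequality and on the rigidity estimate of Friesecke et al. (2002). Excluding false matches by algebraic independence is the method of unlabeled distance geometry (Gortler et al., 2019). We also use principal angles, the arc-cosine kernel (Cho and Saul, 2009; Daniely et al., 2016) and a matrix moment inequality (Tropp, 2016). We have not found our question, or the three theorems, in the literature.

## 3 The distances determine the function

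In this section we compare two networks on the same inputs.

A *network function* is a continuous piecewise-affine map $\Psi:\mathbb R^d\to\mathbb R^C$ with finitely many pieces. These are exactly the functions of ReLU networks (Arora et al., 2018). We assume $d\ge2$. Let $X$ be the set of points near which $\Psi$ is affine, and call its finitely many components *cells*. On a cell we write $J_1,\dots,J_d$ for the columns of $J$, and we put $J_0=c$ and $x_0=1$. The columns of $\mathrm M(x)$ are then $\mathrm M_i=x_iJ_i$ for $0\le i\le d$. A tilde marks the objects of a second network function, the *competitor*.

A *wall* is a relatively open piece of a hyperplane $\sum_{i=0}^d v_ix_i=0$ that separates two cells. Continuity of $\Psi$ forces

$$
J_i'-J_i=v_i\,u\qquad(0\le i\le d)\tag{1}
$$

for a nonzero $u\in\mathbb R^C$, the *jump* of the wall. Any two cells are joined by a chain of walls, as one sees along a generic segment.

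Adding a constant to $\Psi$ changes no distance, so in this section we assume $c=0$ on some cell. Let $H_i$ be the span of the values of $J_i$.

**Theorem 3.1 (Classification).** *A competitor $\tilde\Psi:\mathbb R^d\to\mathbb R^{\tilde C}$ has $d_{\tilde M}=d_M$ on $X\cap\tilde X$ if and only if there are linear isometries $O_i:H_i\to\mathbb R^{\tilde C}$ and a vector $\tau$ with*

$$
\tilde J_i=O_iJ_i\quad(1\le i\le d),\qquad \tilde c=O_0c+\tau .\tag{2}
$$

*A family $(O_0,\dots,O_d)$ occurs in this way if and only if, at every wall, $O_iu$ is the same vector for all $i$ with $v_i\ne0$.*

So the distances allow each column to be rotated separately, and each wall ties together the rotations of the columns it involves. To record these ties, let $\Gamma$ be the graph with vertices $1,\dots,d$, together with $0$ unless $c$ is constant. Join $i$ and $j$ when the jumps of the walls with $v_iv_j\ne0$ span $\mathbb R^C$.

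**Corollary 3.2 (Rigidity).** *If $\Gamma$ is connected, then $d_{\tilde M}=d_M$ if and only if $\tilde\Psi=O\Psi+\tau$ for a linear isometry $O$ and a vector $\tau$. In particular this holds when no wall hyperplane contains the origin and the values of each of $J_1,\dots,J_d$ affinely span $\mathbb R^C$.*

Under this hypothesis $d_M$ determines every logit distance, and hence the coherence statistic of Armenta (2026). Likewise, for inputs with a positive density and finite variance, the linear CKA of the two matrix fields equals $1$ exactly when the logits agree up to a rigid motion and a scale.

Some hypothesis is needed, since the two functions $\mathrm{ReLU}(x_1)\pm\mathrm{ReLU}(x_2)$ have the same $d_M$. The bias column also matters. The two functions $\mathrm{ReLU}(x_1-1)\pm\mathrm{ReLU}(x_2-1)$ have the same gradient×input distances, and $d_M$ tells them apart.

## 4 The distances determine the inputs

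In this section we keep only the pseudometric space $(X,d_M)$ and forget that its points are vectors.

Permuting and rescaling the input coordinates does not change this space, and neither does a rigid motion of the logits. We show that generically there is little else. Call a parameter vector *generic* if its entries are algebraically independent over $\mathbb Q$, which holds almost everywhere. Call a cell *live* if $J\ne0$ on it, and *dead* otherwise.

**Theorem 4.1 (Unlabeled rigidity).** *Let $\Psi$ be realized by a fully connected ReLU network with biases and generic parameters, of any depth and widths. Suppose that the values of $c$ affinely span $\mathbb R^C$ and that $\operatorname{rank}J\ge2$ on some cell. Let $\tilde\Psi:\mathbb R^{\tilde d}\to\mathbb R^{\tilde C}$ be any network function, and let $\varphi:X\to\tilde X$ be any bijection with*

$$
d_{\tilde M}(\varphi x,\varphi y)=d_M(x,y)\qquad(x,y\in X).
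$$

*(i) Then $\tilde d=d$, and $\tilde\Psi\circ\varphi=O\Psi+\tau$ for a linear isometry $O$ and a vector $\tau$.*

*(ii) There is a permutation matrix $P$ such that on each live cell $R$ we have $\varphi(x)=P\Lambda_Rx$, with $\Lambda_R$ diagonal and invertible. Two cells have the same $\Lambda_R$ if they share a wall along which $\Psi$ is not constant.*

*In particular, if $\operatorname{rank}J\ge2$ on every cell, then $\varphi=P\Lambda$ for one diagonal matrix $\Lambda$, and $\tilde\Psi(P\Lambda x)=O\Psi(x)+\tau$ on $\mathbb R^d$.*

The spanning hypothesis is mild. It holds as soon as $C$ units of the last hidden layer each switch alone at some wall, because the jumps there are multiples of $C$ columns of the output matrix. Nothing is assumed of the competitor.

The set $\mathrm M(X)$ consists of polyhedra at positive distance from one another, so the metric space does not display which cells are adjacent. The proof recovers the input axes from the principal angles between two polyhedra. It then uses (1) to find which facets can be glued.

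## 5 What alignment can gain

In this section we pass from equal geometries to nearby ones.

Let $x\sim N(0,I_d)$. Here and in the corresponding proof, $\mathrm M$ denotes the $C\times d$ block of input columns. For a network without biases the omitted column is zero. For a vector or matrix field $F$, write $\|F\|^2=\mathbb E_x\|F(x)\|_F^2$ and $\|F\|_\circ=\|F-\mathbb E_xF\|$. Given a competitor $\tilde\Psi:\mathbb R^d\to\mathbb R^C$, put

$$
\rho=\min_{T\in O(Cd)}\|\tilde{\mathrm M}-T\mathrm M\|_\circ,\qquad
\rho_0=\min_{O\in O(C)}\|\tilde{\mathrm M}-O\mathrm M\|_\circ .
$$

The first is the Procrustes distance, in which $T$ may mix all entries of the matrix. The second allows only a rotation of the logits, so $\rho\le\rho_0$. Let $\operatorname{gain}(\Psi)$ be the least constant such that

$$
\rho_0\le\operatorname{gain}(\Psi)\,\rho\qquad\text{for every competitor.}
$$

**Theorem 5.1 (Alignment gain).**

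*(i) If the subgraph of $\Gamma$ on $1,\dots,d$ is connected, then $\operatorname{gain}(\Psi)<\infty$.*

*(ii) Let $\Psi$ have $L\ge1$ hidden ReLU layers of width $n$, zero biases and independent weights, with law $N(0,1/d)$ in the first layer and $N(0,2/n)$ afterwards. For every $\varepsilon>0$ there is $K=K(L,\varepsilon)$ with the following property. If $C\log d\le d/K$ and $n\ge n_0(d,C,L,\varepsilon)$, then with probability at least $1-\varepsilon$,*

$$
K^{-1}\sqrt{C+\log d}\;\le\;\operatorname{gain}(\Psi)\;\le\;K\sqrt{C+\log d}.
$$

The competitor may have any size and may be chosen after the weights of $\Psi$ are drawn. The aligning group has dimension about $C^2d^2/2$, yet its advantage grows only as $\sqrt{\log d}$ in the input dimension. The lower bound is attained by adding to $\Psi$ a linear function of one input coordinate.

The reason for the upper bound is that each row of a knowledge matrix is a gradient in the coordinates $\log|x_i|$, and so has no curl. An alignment that does more than rotate the logits creates curl, which no competitor can match.

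## 6 Limitations

**(L1)** The results concern the whole input space. Any matrices prescribed at finitely many inputs with nonzero coordinates are the knowledge matrices of some network: prescribe the germs on disjoint small simplices and interpolate. A finite-sample version would therefore have to restrict the competitor.

**(L2)** Theorem 4.1 does not cover shared weights or a single output. Theorems 3.1 and 5.1(i) cover both.

**(L3)** Theorem 5.1 omits the bias column. Part (ii) concerns untrained networks, and we have not estimated $n_0$ or the dependence of $K$ on depth. We report no experiments.

## 7 Conclusion

We asked what is lost when knowledge matrices are compared through their geometry. Under explicit conditions on the walls, only the position of the logits in output space is lost. For the generic networks of Theorem 4.1 this remains true when the inputs are unlabeled, and for wide random networks it holds approximately, with a constant of known order. Under these conditions, geometry and function determine each other.

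## Appendix A. Proofs

### A.1 Proof of Theorem 3.1 and Corollary 3.2 (classification and rigidity)

Let $x$ and $y$ range over two open sets, on each of which both functions are affine. Then

$$
d_M(x,y)^2=\|c-c'\|^2+\sum_{i=1}^d\Big(x_i^2\|J_i\|^2-2x_iy_i\langle J_i,J_i'\rangle+y_i^2\|J_i'\|^2\Big)\tag{3}
$$

is a polynomial in $(x,y)$, and so is $d_{\tilde M}^2$. Comparing coefficients, $d_{\tilde M}=d_M$ holds exactly when all the numbers $\langle J_i(x),J_i(y)\rangle$, $i\ge1$, and $\|c(x)-c(y)\|$ are the same for both functions. Families of vectors with equal Gram matrices differ by a linear isometry of their spans, and families with equal distances differ by an affine isometry. This gives the equivalence with (2).

Given $(O_i)$, define $\tilde\Psi=\tau+\sum_{i=0}^dx_iO_iJ_i$ on $X$. By (1), its jump at a point $x$ of a wall is $\sum_{i:v_i\neq0} x_iv_iO_iu$. The points $(x_0,\dots,x_d)$ of the wall span $v^\perp$. So the jump vanishes along the wall exactly when $O_iu$ is the same for all $i$ with $v_i\ne0$, and the stated condition is necessary.

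If the condition holds, $\tilde\Psi$ is continuous along generic segments and has bounded slopes. It is therefore Lipschitz on $X$ and extends to a network function satisfying (2).

For the corollary, an edge $ij$ of $\Gamma$ gives $H_i=H_j=\mathbb R^C$ and $O_i=O_j$. If $\Gamma$ is connected, the isometries at its vertices all equal one $O$, and summing columns gives $\tilde\Psi=O\Psi+\tau$. The converse is immediate. In the special case every wall has $v_0\ne0$, and the differences of values of $J_i$ are sums of terms $v_iu$. Hence every $i$ is joined to $0$. ∎

### A.2 Proof of Theorem 4.1 (unlabeled rigidity)

Let $w_1,\dots,w_d$ be the columns of the first weight matrix, $b$ the first bias vector, and $V$ the output weight matrix. For a fixed activation mask,

$$
J_i=Aw_i,\qquad c=Ab+e,
$$

where $A$ and $e$ are integer polynomials in the parameters other than $w_1,\dots,w_d,b$. With the mask frozen, each pre-activation has the form

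$$
r^\top\Big(b+\sum_{i\ge1}x_iw_i\Big)+\gamma,
$$

where $r$ and $\gamma$ involve none of $w_1,\dots,w_d,b,V$. By genericity, a rational equation over $\mathbb Q$ that holds at our parameters holds identically.

**Lemma A.1.** *Under the hypotheses on $\Psi$, the following hold.*

*(a) Any two live cells, possibly equal, have $\langle J_i,J_i'\rangle\ne0$ for all $i\ge1$.*

*(b) A live cell is an open convex polyhedron, and no other cell has the same $c$. Its facets have equations $1+\sum_{i\ge1}v_ix_i=0$ with all $v_i\ne0$.*

*(c) There are two live cells for which the $d$ numbers $\cos^2\angle(J_i,J_i')$ are distinct and less than $1$.*

*(d) For a live cell $R$ and a facet $v$ of it, put $N_i=J_i/v_i$. For another cell $R'$, define $N_i'$ in the same way from a facet $v'$ if $R'$ is live, and put $N_i'=0$ if it is dead. If $\|N_1'-N_1\|=\|c'-c\|$, then $N_i'-N_i=c'-c$ for all $i\ge1$. If moreover $\Psi$ is not constant along the facet $v$, then $R'$ is live and $v'=v$.*

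*Proof.* The constant term $r^\top b+\gamma$ of a pre-activation contains the unit's own bias, so it is nonzero. Hence the activation regions, defined by strict signs, are open convex polyhedra with dense union. Each cell contains one of them.

(a) A mask is live exactly when every hidden layer has an active unit. Each entry of $J_i$ is then a nonzero polynomial with nonnegative coefficients. The same is therefore true of $\langle J_i,J_i'\rangle$.

(b) If $c=c'$, the coefficients of $b$ give $A=A'$. For a live mask, every active unit lies on a complete active path, so the polynomial $A$ determines the mask. Thus a live cell contains exactly one activation region, and no other cell has its value of $c$. The cell is open and lies in the closure of that convex region, so the two coincide. Each facet lies in the zero set of a pre-activation with $r\ne0$, which gives $v_i=r^\top w_i/(r^\top b+\gamma)\ne0$.

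(c) Take a cell with $\operatorname{rank}J\ge2$, so that $\operatorname{rank}A\ge2$. It has a neighbour, because $c$ is not constant. By (1) and the genericity of $w_1$, the neighbour has $A'=A+ur^\top$, where $u=(c'-c)/(r^\top b+\gamma)\ne0$.

Some $w\perp r$ has $A'w=Aw\ne0$. So the neighbour is live, and $\cos^2\angle(Aw,A'w)=1$ at this $w$. The same function is less than $1$ whenever $r^\top w\ne0$ and $Aw\notin\mathbb Ru$. It is thus a nonconstant rational function of $w$ whose coefficients do not involve the $w_i$. Its values at $w_1,\dots,w_d$ are therefore distinct and different from $1$.

(d) We have $N_1'-N_1=Vp$ and $c'-c=Vq$, where $p$ and $q$ do not involve $V$. Equality of the norms for all $V$ gives $p=\pm q$. Hence, identically in $(w,b)$,

$$
\frac{r'^\top b+\gamma'}{r'^\top w}\,A'w-\frac{r^\top b+\gamma}{r^\top w}\,Aw=\pm\big((A'-A)b+e'-e\big).\tag{4}
$$

If $R'$ is dead, then $A'=0$ and we take $(r',\gamma')=(r,\gamma)$. The part of (4) that is linear in $b$, evaluated at $b=w$, reads $(A'-A)w=\pm(A'-A)w$. Since $A'\ne A$, the sign is $+$. Taking $w=w_i$ in (4) proves the first claim.

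Suppose now that $\Psi$ is not constant along the facet. Then $A$ does not vanish on $r^\perp$. Clearing both denominators in (4) and restricting to $w\in r^\perp$ gives $(r'^\top w)Aw=0$ there. So $r'$ is a multiple of $r$, and after rescaling $(r',\gamma')$, which does not change $v'$, we have $r'=r$. Multiplying (4) by $r^\top w$ and restricting again gives

$$
(r^\top b+\gamma')A'w=(r^\top b+\gamma)Aw\qquad\text{for all }b\text{ and all }w\in r^\perp .
$$

Thus $A'=A\not\equiv0$ on $r^\perp$ and $\gamma'=\gamma$. So $R'$ is live and $v'=v$. ∎

*Step 1: cells correspond.* The rule $\mathrm M(x)\mapsto\tilde{\mathrm M}(\varphi x)$ defines an isometry $\iota$ of $\mathrm M(X)$ onto $\tilde{\mathrm M}(\tilde X)$. Like every isometry between subsets of Euclidean spaces, it extends to an affine isometry of the affine hulls.

By (a) and (b), the components of $\mathrm M(X)$ are finitely many points, coming from dead cells, and the relatively open $d$-dimensional polyhedra $\mathrm M(R)$ with $R$ live. Over these polyhedra the fibers of $\mathrm M$ are single points. Since $\varphi$ is a bijection, the same holds for $\tilde{\mathrm M}$ over their images.

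A cell of the competitor has connected image. If the image is one of the isolated points, the cell is dead. Otherwise the image lies in some $\iota\mathrm M(R)$, and $\tilde{\mathrm M}$ is injective on the cell. All the columns $\tilde J_1,\dots,\tilde J_{\tilde d}$ are then nonzero, and the image has dimension $\tilde d$.

Finitely many such images cover $\iota\mathrm M(R)$, so $\tilde d=d$. They are disjoint and open in this connected set, so there is only one. Thus the live cells correspond bijectively, $R\leftrightarrow\tilde R$, and $\varphi:R\to\tilde R$ is an affine bijection. Let $\Lambda_R$ be its linear part.

*Step 2: axes correspond.* For live $R,R'$ let $G_{RR'}=\mathrm{diag}(\langle J_i,J_i'\rangle)_{i\ge1}$, which is invertible by (a). The bilinear terms of (3) give

$$
G_{RR'}=\Lambda_R^\top\tilde G_{RR'}\Lambda_{R'}.\tag{5}
$$

Let $R_1,R_2$ be the cells of (c). The diagonal matrix $G_{R_1R_1}^{-1}G_{R_1R_2}G_{R_2R_2}^{-1}G_{R_2R_1}$ has the distinct entries $\cos^2\angle(J_i,J_i')$. By (5), $\Lambda_{R_1}$ conjugates it to the corresponding diagonal matrix of the competitor. Hence $\Lambda_{R_1}$ is a permutation matrix times a diagonal matrix. Permute the competitor's inputs to make it diagonal. Then (5), applied to the pairs $(R_1,R)$, makes every $\Lambda_R$ diagonal.

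Both squared distances now split as a constant plus a sum of quadratics in the pairs $(x_i,y_i)$, and corresponding quadratics agree up to constants. Fix $R$ and $i$, and choose $R'\in\{R_1,R_2\}$ with $J_i'$ not parallel to $J_i$. The quadratic $\|x_iJ_i-y_iJ_i'\|^2$ is minimized over $\mathbb R^2$ only at the origin. The competitor's quadratic is minimized where its own two coordinates vanish. So the translation part of $\varphi|_R$ is zero, and $\varphi=\Lambda_R$ on $R$.

By (5) there are linear isometries $O_i$, defined on the span of the values of $J_i$, with

$$
(\Lambda_R)_{ii}\,\tilde J_i=O_iJ_i\qquad\text{on every live cell.}
$$

Thus $\tilde{\mathrm M}_i(\varphi x)=O_i\mathrm M_i(x)$ for $i\ge1$ and all $x\in X$, both sides being zero on dead cells. The bias columns must then have equal distances too. So $\tilde c\circ\varphi=Oc+\tau$ for a linear isometry $O$ defined on $\mathbb R^C$.

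*Step 3: walls correspond.* Take a wall of the competitor. By continuity at least one of its sides is a live cell $\tilde R$. Under $\Lambda_R^{-1}$ the wall maps into a facet $v$ of $R$. It therefore has an equation $1+\sum_{i\ge1}\tilde v_i\tilde x_i=0$ with $v=\Lambda_R\tilde v$, and $\tilde J_i/\tilde v_i=O_iN_i$. The same holds on the other side, with $N_i'=0$ if that side is dead. Equation (1) for the competitor now reads

$$
O_i(N_i'-N_i)=O(c'-c).
$$

Taking norms and applying (d), we obtain $O_i(c'-c)=O(c'-c)$ for every $i$. Any two cells of the competitor are joined by a chain of walls, so these vectors $c'-c$ span $\mathbb R^C$. Hence $O_i=O$ for all $i$, and summing columns proves (i).

Finally, take a wall of $R$ along which $\Psi$ is not constant. Its image under $\Lambda_R$ lies in the boundary of $\tilde R$ and contains a wall of the competitor. By (d), the other side of that wall is a live cell $\tilde R'$, and $\Lambda_{R'}\tilde v=v'=v=\Lambda_R\tilde v$. No $\tilde v_i$ vanishes, so $\Lambda_{R'}=\Lambda_R$. Pulling back by this common matrix shows that $R'$ is the neighbour of $R$ across the original wall. This proves (ii).

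If $\operatorname{rank}J\ge2$ on every cell, then $\Psi$ is constant along no wall, and the last assertion follows. ∎

### A.3 Proof of Theorem 5.1 (alignment gain)

Let $E_i=x_i\partial_i$. Its adjoint for the Gaussian measure is $E_i^*=x_i^2-1-E_i$. Let $\mathcal G$ be the closed space of fields $F\in L^2(N(0,I_d);\mathbb R^d)$ that satisfy $E_jF_i=E_iF_j$ in distributions for all $i,j$. It contains the constants and every row $(E_i\tilde\Psi^\alpha)_i$ of every competitor's matrix. By a cutoff argument, $\mathcal G$ is orthogonal to the fields

$$
e_i\,E_j^*\chi-e_j\,E_i^*\chi\qquad(\chi\text{ a polynomial}),\tag{6}
$$

where $e_1,\dots,e_d$ is the standard basis.

For a tuple $T=(T^1,\dots,T^C)$ of $d\times d$ matrices, write $T\mathrm M=\sum_\alpha T^\alpha\mathrm M^\alpha$, where $\mathrm M^\alpha$ is row $\alpha$. Call $T$ *traceless* if every $T^\alpha$ is. Define

$$
\lambda_-=\min_{T\text{ traceless},\ \|T\|_F=1}\operatorname{dist}(T\mathrm M,\mathcal G)^2,\qquad
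\lambda_+=\big\|\mathbb E_x[\mathrm M\otimes\mathrm M]\big\|_{\rm op}.
$$

**Lemma A.2.** *If $\lambda_->0$, then $\operatorname{gain}(\Psi)\le1+2\sqrt{\lambda_+/\lambda_-}$.*

*Proof.* Let $T\in O(Cd)$ attain $\rho$, and let $B\otimes I$ be its orthogonal projection onto the maps $\mathrm M\mapsto B\mathrm M$. Each of the $C$ output rows of $T-B\otimes I$ is a traceless tuple. The rows of $\tilde{\mathrm M}$, the rows of $B\mathrm M$ and the constants all lie in $\mathcal G$. Hence $\lambda_-\|T-B\otimes I\|_F^2\le\rho^2$.

Let $O$ be an orthogonal polar factor of $B$. Then $O\otimes I$ is an orthogonal matrix nearest to $B\otimes I$, so $\|T-O\otimes I\|_F\le2\|T-B\otimes I\|_F$. The claim follows from $\rho_0\le\rho+\sqrt{\lambda_+}\,\|T-O\otimes I\|_F$. ∎

**Proof of (i).** We show that $\lambda_->0$. Suppose $T$ is traceless and $F=T\mathrm M\in\mathcal G$. Write $F_i=\sum_j\langle T_{ij},J_j\rangle x_j$ with $T_{ij}\in\mathbb R^C$.

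Inside a cell, $E_jF_i=E_iF_j$ reads $\langle T_{ij},J_j\rangle x_j=\langle T_{ji},J_i\rangle x_i$. For $i\ne j$ both sides must vanish. The values of $J_j$ span $\mathbb R^C$, so $T_{ij}=0$.

Away from the coordinate hyperplanes the equation now becomes $\partial_j\langle T_{ii},J_i\rangle=\partial_i\langle T_{jj},J_j\rangle$. At a wall, (1) turns this into $v_iv_j\langle T_{ii}-T_{jj},u\rangle=0$. By connectivity all the $T_{ii}$ are equal, and they sum to zero. So $T=0$. ∎

**Proof of (ii).** Implied constants depend only on $L$, and $d$ is large.

*Step 1: the infinite-width limit.* Let $\kappa$ be the $L$-fold iterate of

$$
\kappa_1(t)=\tfrac1\pi\big(\sqrt{1-t^2}+t(\pi-\arccos t)\big).
$$

Then $\kappa(t)=\sum_k\beta_kt^k$ with all $\beta_k\ge0$, with $\beta_1,\beta_2>0$, and with $\kappa(1)=\kappa'(1)=1$. Also $|\kappa''(t)|\lesssim(1-t^2)^{-1/2}$. This follows from the chain rule, because $\kappa_1''(t)=1/(\pi\sqrt{1-t^2})$ and $1-\kappa_1(t)\ge(1-t)/2$ on $[0,1]$.

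Given the hidden layers, the logits are independent Gaussian processes. As $n\to\infty$ their covariance converges in mean to $\|x\|\|y\|\,\kappa(\cos\angle(x,y))/d$ (Cho and Saul, 2009; Daniely et al., 2016). With $\theta=x/\|x\|$, this is the covariance of

$$
\Psi^\alpha(x)=\frac{\|x\|}{\sqrt d}\sum_{k\ge0}\sqrt{\beta_k}\,\langle g_k^\alpha,\theta^{\otimes k}\rangle,\tag{7}
$$

where the $g_k^\alpha$ are independent standard Gaussian tensors. The series and its gradient converge in mean square, and $\mathbb E[\partial_i\Psi^\alpha\partial_j\Psi^\alpha]=\delta_{ij}/d$. So the limiting field $\mathrm M=(E_i\Psi^\alpha)$ is a Gaussian element of $L^2$ with

$$
\mathbb E\,\mathbb E_x[\mathrm M\otimes\mathrm M]=I/d,\qquad \mathbb E\|\mathrm M\|^2=C.\tag{8}
$$

The finite-width fields converge to $\mathrm M$ in distribution in $L^2$. Indeed, their coordinates in an orthonormal basis of smooth compactly supported fields converge jointly, by integration by parts. Their expected squared norm equals $C$ at every width, because by sign symmetry each mask halves the expected squared norm of a propagated derivative. Fatou's lemma then controls the tails of the basis expansion.

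The quantities $\lambda_\pm$ are continuous functions of the field. In Steps 2–5 we work with the limit (7).

*Step 2: parity classes.* For $S\subset\{1,\dots,d\}$ put $F_S(x)=\mathbb E_s[s^SF(s\odot x)]$, where $s$ is uniform in $\{\pm1\}^d$ and $s^S=\prod_{i\in S}s_i$. The maps $F\mapsto F_S$ are mutually orthogonal projections summing to the identity. They commute with each $E_i$ and preserve $\mathcal G$. The law of (7) is invariant under sign changes of the input, so the Gaussian fields $\mathrm M_S$ are uncorrelated, and hence independent.

*Step 3: an upper bound on $\lambda_+$.* Write $\Psi=\sum_ja_jx_j+\Psi'$, where the sum is the term $k=1$ of (7). The $a_j\sim N(0,\beta_1I_C/d)$ are independent of each other and of $\Psi'$. For the linear part, the operator norm defining $\lambda_+$ equals $\max_j\|a_j\|^2$, whose expectation is $\lesssim(C+\log d)/d$.

For $\Psi'$ put $\eta(t)=\kappa(t)-\beta_1t$. Let $h(x,s)$ be the expected inner product of one row of $\mathrm M'$ at $x$ and at $s\odot x$. Differentiating the covariance gives, with $t=\sum_is_i\theta_i^2$,

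$$
h=\frac{\|x\|^2}{d}\Big[t\eta'(t)+\big(\eta(t)-t\eta'(t)\big)\sum_i\theta_i^4+\eta''(t)\sum_i\theta_i^4(1-ts_i)^2\Big],
$$

where the last term is zero at $t=\pm1$.

Put $\omega=\sum_i\theta_i^6$. We have $|t\eta'(t)|\le t^2$ and $\sum_i\theta_i^4\le\sqrt\omega$. Since $\sum_i\theta_i^2(1-ts_i)^2=1-t^2$, the Cauchy–Schwarz inequality bounds the last sum by $2\sqrt{\omega(1-t^2)}$. Thus $|h|\lesssim(t^2+\sqrt\omega)\|x\|^2/d$. As $\mathbb E_st^4\le3\omega$ and $\mathbb E_x\omega\lesssim d^{-2}$, we get $\mathbb E_{x,s}h^2\lesssim d^{-2}$.

Now $\mathbb E\|\mathrm M'_S\|^2=C\,\mathbb E_{x,s}[s^Sh]$, so Parseval's identity on the cube gives

$$
\sum_S\big(\mathbb E\|\mathrm M_S'\|^2\big)^2\lesssim C^2/d^2 .
$$

The matrix $Y=\mathbb E_x[\mathrm M'\otimes\mathrm M']$ is a sum over $S$ of independent positive semidefinite matrices with traces $\|\mathrm M'_S\|^2$. A centered Gaussian vector $\xi$ satisfies $\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2$. Therefore $\mathbb E\|Y-\mathbb EY\|_F^2\lesssim C^2/d^2$, while $\mathbb EY\preceq I/d$ by (8). Combining the two parts,

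$$
\mathbb E\lambda_+\lesssim(C+\log d)/d.\tag{9}
$$

*Step 4: a lower bound on $\lambda_-$.* Define operators $Z_S$ on traceless tuples by $\langle T,Z_ST\rangle=\operatorname{dist}(T\mathrm M_S,\mathcal G)^2$. By Step 2 they are independent, and $\lambda_-$ is at least the smallest eigenvalue of $Z=\sum_{|S|=2}Z_S$. We first prove

$$
\langle T,\mathbb EZ\,T\rangle\gtrsim\|T\|_F^2/d.\tag{10}
$$

The rows of $\mathrm M$ are independent and centered, so it suffices to treat one row and one traceless $d\times d$ matrix $T$. For $j\ne k$, the function $\psi_{jk}=\sqrt d\,x_jx_k/\|x\|$ has parity $\{j,k\}$. It occurs in (7) with a coefficient of variance $2\beta_2/d^2$ that is independent of the remaining terms. Hence

$$
\langle T,\mathbb EZ\,T\rangle\ge\frac{\beta_2}{d^2}\sum_{j\ne k}\operatorname{dist}(F^{jk},\mathcal G)^2,\qquad
F_i^{jk}=\Big(T_{ij}+T_{ik}-\sum_mT_{im}\theta_m^2\Big)\psi_{jk}.\tag{11}
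$$

Let $\bar T_i$ be the mean of row $i$ of $T$, and put $p_i^{jk}=T_{ij}+T_{ik}-\bar T_i$. Then $\sum_{j\ne k}\|p^{jk}\|^2\lesssim d\|T\|_F^2$. Since $\|x\|$ and $\theta$ are independent, Gaussian moment estimates give

$$
\|\psi_{jk}-x_jx_k\|^2\lesssim\frac1d,\qquad
\|\psi_{jk}\|_{L^4}\lesssim1,\qquad
\Big\|\sum_mT_{im}\theta_m^2-\bar T_i\Big\|_{L^4}^2\lesssim\frac1{d^2}\sum_mT_{im}^2 .
$$

It follows that

$$
\sum_{j\ne k}\|F^{jk}-p^{jk}x_jx_k\|^2\lesssim\|T\|_F^2.\tag{12}
$$

Fix $j\ne k$ and put $\chi=x_jx_k$, $p=p^{jk}$ and $q=q^{jk}=p-p_j(e_j+e_k)$. By (6), the field

$$
\Phi=\sum_{i\ne j}q_i\,(e_iE_j^*\chi-e_jE_i^*\chi)
$$

is orthogonal to $\mathcal G$. Since $E_i\chi$ equals $\chi$ for $i\in\{j,k\}$ and vanishes otherwise, $\langle p\chi,\Phi\rangle=\|q\|^2$. The function $E_i^*\chi$ equals $(x_i^2-2)\chi$ for $i\in\{j,k\}$ and $(x_i^2-1)\chi$ otherwise. These have squared norms $7$ and $2$, and those with $i\ne j$ are mutually orthogonal. So $\|\Phi\|^2\le14\|q\|^2$, and

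$$
\operatorname{dist}(p^{jk}x_jx_k,\mathcal G)^2\ge\|q^{jk}\|^2/14.\tag{13}
$$

We have $\sum_{j\ne k}\|q^{jk}\|^2=U_1^2+U_2^2$, where

$$
U_1^2=\sum_{i,j,k\text{ distinct}}(p_i^{jk})^2,\qquad U_2^2=\sum_{j\ne k}(p^{jk}_j-p^{jk}_k)^2 .
$$

Split $T=T_{\rm d}+T_{\rm o}$ into its diagonal and off-diagonal parts. For $y\in\mathbb R^{d-1}$ with mean $\bar y$,

$$
\sum_{j\ne k}\Big(y_j+y_k-\tfrac{d-1}{d}\bar y\Big)^2
=2(d-3)\|y-\bar y\mathbf 1\|^2+(d-1)(d-2)\big(1+\tfrac1d\big)^2\bar y^2\ge(d-3)\|y\|^2 .
$$

Apply this to the off-diagonal entries of each row, and treat the term $T_{ii}/d$ of $\bar T_i$ by the triangle inequality. This gives $U_1\ge\sqrt{d-3}\,\|T_{\rm o}\|_F-\|T_{\rm d}\|_F$. Next,

$$
p^{jk}_j-p^{jk}_k=(T_{jj}-T_{kk})+(T_{jk}-T_{kj})-(\bar T_j-\bar T_k).
$$

Since $T$ is traceless, this gives $U_2\ge\sqrt{2d}\,\|T_{\rm d}\|_F-4\|T\|_F$. So $U_1^2+U_2^2\gtrsim d\|T\|_F^2$ for large $d$. Together with (11)–(13), this proves (10).

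We now use the main theorem of Tropp (2016). For independent centered symmetric $D\times D$ matrices $Y_S$, with $D\ge2$, it gives

$$
\Big(\mathbb E\Big\|\sum_SY_S\Big\|_{\rm op}^2\Big)^{1/2}\lesssim\sqrt{\log D}\,\Big\|\sum_S\mathbb EY_S^2\Big\|_{\rm op}^{1/2}+\log D\,\Big(\mathbb E\max_S\|Y_S\|_{\rm op}^2\Big)^{1/2}.
$$

Take $Y_S=Z_S-\mathbb EZ_S$ for $|S|=2$, so that $D\le Cd^2$. We have $\|Z_S\|_{\rm op}\le\|\mathrm M_S\|^2$. By (8) and permutation symmetry, each of the $C$ independent rows of $\mathrm M_S$ has expected squared norm at most $1/\binom d2$. Gaussian concentration then gives

$$
\big(\mathbb E\max_{|S|=2}\|\mathrm M_S\|^4\big)^{1/2}\lesssim(C+\log d)/d^2 .
$$

By Cauchy–Schwarz and the Gaussian fourth-moment bound,

$$
\mathbb EZ_S^2\preceq\mathbb E\big[\|\mathrm M_S\|^2Z_S\big]\preceq3\,\mathbb E\|\mathrm M_S\|^2\;\mathbb EZ_S .
$$

Also $\mathbb EZ\preceq I/d$ by (8). Therefore

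$$
\mathbb E\|Z-\mathbb EZ\|_{\rm op}\lesssim\frac1d\Big(\sqrt{\frac{C\log d}{d}}+\frac{(C+\log d)\log d}{d}\Big).
$$

The bracket is as small as we wish when $C\log d\le d/K$ and $K$ is large. With (10), this gives $\lambda_-\gtrsim1/d$ with probability as close to $1$ as we wish. By (9), Markov's inequality, Step 1 and Lemma A.2, the upper bound of the theorem follows.

*Step 5: sharpness.* Let $j$ maximize $\|a_j\|$, and put $a=a_j$. Then $\|a\|^2\gtrsim(C+\log d)/d$ with probability tending to $1$ as $d\to\infty$. Consider $\tilde\Psi=\Psi-2ax_j$.

Let $T$ reflect column $j$ in the hyperplane $a^\perp$ and fix the other columns. With $\hat a=a/\|a\|$, the only nonzero column of $\tilde{\mathrm M}-T\mathrm M$ is $2\hat a\langle\hat a,\mathrm M_j'\rangle$. Since $\mathrm M'$ is independent of $(j,a)$, equation (8) gives $\mathbb E\rho^2\le4/d$.

To bound $\rho_0$ from below, let $O\in O(C)$ and $B=I-O$, and let $\mathrm M_{-j}$ denote the columns other than $j$. Choose a traceless diagonal matrix $\Delta$ with entries in $\{0,\pm1\}$, with $\Delta_{jj}=0$ and at least $d-2$ nonzero entries. Then

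$$
\|B\mathrm M_{-j}\|_\circ^2\ge\|B\mathrm M\Delta\|_\circ^2\ge(d-2)\lambda_-\|B\|_F^2\ge\lambda_+\|B\|_F^2\ge\|B\mathrm M_j\|_\circ^2 .
$$

The third inequality holds with probability close to $1$ by Steps 3 and 4. Consequently

$$
2\|a\|\le\|B\mathrm M_j-2ax_j\|_\circ+\|B\mathrm M_{-j}\|_\circ\le\sqrt2\,\|\tilde{\mathrm M}-O\mathrm M\|_\circ ,
$$

and so $\rho_0\ge\sqrt2\,\|a\|$. For $K$ large, Markov's inequality now gives $\rho_0>K^{-1}\sqrt{C+\log d}\;\rho$ with probability as close to $1$ as we wish.

The fields $\mathrm M\in L^2$ for which this strict inequality holds for some $j$ and some $a\in\mathbb R^C$ form an open set. By Step 1 the conclusion passes to large finite width, where $\Psi-2ax_j$ is a network function. This proves the lower bound. ∎
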